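# Controller Synthesis with Inductive Proofs: a Correction and a Short Proof of Relative Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Wang, Mitra, Dullerud and Chaudhuri gave an SMT-based algorithm for reach-avoid control of piecewise linear systems, and stated that it is sound and terminates on every robust instance. The termination claim is false as printed: we give a one-dimensional counterexample. We replace the algorithm's infeasibility test by one in which the solver picks a sample point in each cell, and prove that the resulting algorithm is sound and terminates on every robust instance. The proof consists of one inclusion and two short arguments about paths, and uses neither linearity nor continuity. For the unchanged algorithm, the same proof gives soundness and termination on robustly feasible instances. A separate argument covers its robustly infeasible instances, provided that the state matrices are invertible and the sets satisfy a regularity condition. Throughout, the ranking rules apply to arbitrary subsets of the controller's cells, and perturbations need not be linear.

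## I. Introduction

A Satisfiability Modulo Theories (SMT) solver can search for a controller and for a proof of its correctness in a single query. Write $F$ for the closed-loop map of a control law $\mathbf u$. The query asks for $\mathbf u$, a ranking function $V$ with values in $\mathbb N$, and a set $J$ such that

$$
\begin{gathered}
\mathit{Init}\subseteq J\subseteq \mathit{Safe},\qquad F(J)\subseteq J,\\
V\circ F\le V \text{ on } J,\qquad V\circ F^k<V \text{ on } J\setminus\mathit{Goal}.
\end{gathered}\tag{1}
$$

Huang et al. [6] approximate (1) on a finite partition by a strengthened and a weakened problem. Their algorithm refines the partition until the first is satisfiable or the second is not. Their main theorem [6, Theorem 7] makes three assertions:

- **(a)** Every answer of the algorithm is correct.
- **(b)** It terminates if one pair $\mathbf u,V$ works for all small perturbations of the system.
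- **(c)** It terminates if (1) is unsatisfiable for all small perturbations.

In this paper we give short proofs of (a) and (b). Assertion (c) is false, so the theorem cannot be proved exactly as printed. The weakened problem replaces an image by the cells that it contains, and a thin image may contain no cell at any resolution.

We repair this by letting the solver choose one point in each cell and rounding the dynamics to those points. On a fine partition the rounded system is itself a small perturbation, so (c) becomes immediate. With this one change to the algorithm, all three assertions hold with no added hypothesis on the system. We also prove (c) for the unchanged algorithm on *nondegenerate* instances. For polyhedral data, these are the instances with invertible state matrices whose initial set is cut into full-dimensional pieces.

Section III fixes the model, and Section IV states the rules and proves three lemmas. Section V deduces the main theorem and then treats the original weakened problem. Section VI gives the counterexample.

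## II. Related Work

The problem, the rules and the refinement loop come from [6], whose numbering we quote from the arXiv version. We know of no other proof of its main theorem. The argument there uses convergence of the two approximations (Proposition 4), a comparison of fixed points (Lemma 5), and a union of invariants over all perturbations together with a nearest-point projection (Lemma 6). Our main proof needs none of these. Its only estimate is that two points of a cell are no farther apart than the resolution. We keep two ideas from that Lemma 6: changing the dynamics at individual states, and viewing a solution of a relaxed problem as an exact solution for a nearby system.

Fränzle [4] and Asarin and Bouajjani [1] used robustness to obtain termination in verification. Damm, Pinto and Ratschan [3] proved termination of both verification and falsification for robust discrete-time hybrid systems. Liu [7] obtained robust completeness in synthesis by placing a finite abstraction between a locally Lipschitz system and a disturbed version of it. Lemma 3 below follows the same principle. Liu's disturbances may vary with time, whereas a perturbation here is a single map, so we must handle paths that revisit a state.

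Mattila, Mo and Murray [8] also refine a pessimistic and an optimistic abstraction, and use the latter to prove that no controller exists. Representing a cell by one point is the idea of cell-to-cell mapping [5]. Our choice of that point imitates the construction of memoryless strategies in reachability games [9]. Turning approximate orbits into orbits of nearby maps is a standard theme in dynamics; see [2].

## III. Preliminaries and Background

*Sets and partitions.* Distances are in the $\infty$-norm. A partition consists of finitely many nonempty cells, and its *resolution* is the largest diameter of a cell.

*Systems, feedback and perturbations.* Let $\mathcal X\subseteq\mathbb R^n$ and $\mathcal U\subseteq\mathbb R^m$ be compact. A piecewise linear system is a map $f:\mathcal X\times\mathcal U\to\mathcal X$ of the form $f(x,v)=A_lx+B_lv+c_l$ on each cell $l$ of a partition $\mathcal I$ of $\mathcal X$. A second partition $\mathcal C$ of $\mathcal X$ is the *controller table*. Control laws $\mathbf u:\mathcal X\to\mathcal U$ and ranking functions $V:\mathcal X\to\mathbb N$ are constant on table cells. The closed-loop map is $F(x)=f(x,\mathbf u(x))$.

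An *$\epsilon$-perturbation* of $f$ is a map $g:\mathcal X\times\mathcal U\to\mathcal X$ with $|g-f|\le\epsilon$ everywhere. As in the proof of [6, Lemma 6], it need not be linear or continuous. For fixed $\mathbf u$, every $G:\mathcal X\to\mathcal X$ with $|G-F|\le\epsilon$ is the closed-loop map of an $\epsilon$-perturbation: change $f$ only at the pairs $(x,\mathbf u(x))$.

*Reach-avoid problem.* An instance consists of $f$, $\mathcal C$, sets $\mathit{Init},\mathit{Safe},\mathit{Goal}\subseteq\mathcal X$ and an integer $k\ge1$. A control law *solves* it if every trajectory from $\mathit{Init}$ stays in $\mathit{Safe}$ forever and visits $\mathit{Goal}$.

## IV. Constraint-based Synthesis

### A. Inductive Rules

The three rule systems of [6] differ only in the operator $T$ that represents one step of the closed loop. Each asks for $\mathbf u$, $V$ and $J\subseteq\mathcal X$ satisfying the following.

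> **R1.** $\mathit{Init}\subseteq J$.
>
> **R2.** $T(J)\subseteq J$.
>
> **R3.** $J\subseteq\mathit{Safe}$.
>
> **R4.** $V$ vanishes exactly on the table cells contained in $\mathit{Goal}$.
>
> **R5.** If $C\subseteq J$ and $y\in T(C)$, then $V(y)\le V(C)$.
>
> **R6.** If $C\subseteq J\setminus\mathit{Goal}$ and $y\in T^k(C)$, then $V(y)<V(C)$.

Here $T^k$ is the $k$-th iterate. The set $C$ ranges over *regions*, by which we mean nonempty subsets of a table cell.

The rules in [6] leave the range of $C$ implicit. Allowing only whole table cells would make them unsound. For example, take the identity dynamics and let $J=\mathit{Init}$ be a safe, nonempty, proper part of a table cell disjoint from $\mathit{Goal}$. Then R5 and R6 would be vacuous, although the goal is never reached.

All our operators are monotone, so it is enough to test the largest eligible region in each table cell. If $T$ commutes with unions, it is also enough to test singletons.

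The *basic problem* $\Pi(f)$ takes $T(S)=F(S)$. It is therefore (1) together with R4.

**Definition 1** ([6, Definition 3]). An instance is *robust* if one of the following holds for some $\epsilon>0$.

1. *Robust feasibility:* there are $\mathbf u,V$ such that, for every $\epsilon$-perturbation $g$, some $(\mathbf u,V,J)$ satisfies $\Pi(g)$.
2. *Robust infeasibility:* $\Pi(g)$ is unsatisfiable for every $\epsilon$-perturbation $g$.

### B. Weakened and Strengthened Rules

Let $\mathcal P$ be a partition of $\mathcal X$ in which $\mathit{Init}$, $\mathit{Safe}$, $\mathit{Goal}$ and each table cell are unions of cells. Put

$$
\overline F(S)=\bigcup\{P\in\mathcal P: P\cap F(S)\ne\emptyset\},\qquad
\underline F(S)=\bigcup\{P\in\mathcal P: P\subseteq F(S)\}.
$$

The *strengthened problem* $\Pi^s_{\mathcal P}$ takes $T=\overline F$, and the *weakened problem* $\Pi^w_{\mathcal P}$ takes $T=\underline F$. In either problem, $J$ may be shrunk to the least set satisfying R1 and R2, which is a union of cells.

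**Lemma 2.** *A solution of $\Pi^s_{\mathcal P}$ satisfies $\Pi(f)$. A solution of $\Pi(f)$ satisfies $\Pi^w_{\mathcal P}$, and its control law solves the instance.*

*Proof.* The three operators are monotone and $\underline F(S)\subseteq F(S)\subseteq\overline F(S)$, so the same inclusions hold for their iterates. Passing to a smaller operator therefore only relaxes the rules.

For a solution of $\Pi(f)$, rules R1–R3 keep every trajectory from $\mathit{Init}$ inside $J\subseteq\mathit{Safe}$. If such a trajectory avoided $\mathit{Goal}$, R6 would give an infinite descent $V(x_0)>V(x_k)>V(x_{2k})>\cdots$. ∎

**Lemma 3.** *If the instance is robustly feasible with margin $\epsilon$ and $\mathcal P$ has resolution at most $\epsilon$, then $\Pi^s_{\mathcal P}$ is satisfiable.*

*Proof.* Take $\mathbf u,V$ from Definition 1. Write $x\to y$ when $y$ lies in the cell of $F(x)$, that is, when $y\in\overline F(\{x\})$. Let $J$ be the set of states reachable from $\mathit{Init}$ along arrows. Then R1, R2 and R4 hold.

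Take any $x\in J$ and any path of $k$ arrows from $x$. Precede it by a shortest path from $\mathit{Init}$ to $x$, obtaining

$$x_0\to\cdots\to x_t=x\to\cdots\to x_{t+k}.$$

Let $j\le t+k$ be the largest index such that $x_0,\dots,x_{j-1}$ are distinct. A shortest path has no repetitions, so $j>t$. Define $G(x_i)=x_{i+1}$ for $i<j$, and $G=F$ elsewhere. Then $|G-F|\le\epsilon$. By robust feasibility, the trajectory $z_i=G^i(x_0)$ is safe, its rank never increases, and $V(z_{t+k})<V(z_t)$ if $z_t\notin\mathit{Goal}$.

Since $z_i=x_i$ for $i\le j$, we have $x\in\mathit{Safe}$ and $V(x_{t+1})\le V(x)$. The state $x$ and the path from it were arbitrary, so R3 and R5 hold.

Next, $V(z_j)=V(z_{t+k})$. This is trivial if $j=t+k$. Otherwise $x_j$ repeats an earlier state, so $z$ is periodic from time $j$, and its nonincreasing rank is constant from then on. For $x\notin\mathit{Goal}$, R5 now gives

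$$V(x_{t+k})\le V(x_j)=V(z_{t+k})<V(x),$$

which is R6. ∎

### C. Sampled Rules

A *sampling* of $\mathcal P$ is a choice of a point $r_P\in P$ for each cell. It defines a rounding map $r$ by $r(x)=r_P$ for $x\in P$. Our replacement for the weakened problem is the following.

> **Sampled problem $\Pi^\ast_{\mathcal P}$.** Find a sampling $r$ and a solution of $\Pi(r\circ f)$.

This is again a finite SMT problem. We may take $J$ to be the reachable set, which consists of $\mathit{Init}$ and some sample points, so one Boolean variable per cell describes it. The dynamics enter only through the conditions $F(r_P)\in Q$ and, for $P\subseteq\mathit{Init}$, $F(P)\cap Q\ne\emptyset$, where $P,Q\in\mathcal P$. Conditions of the second kind already occur in $\Pi^s_{\mathcal P}$. For polyhedral data, both kinds are formulas of linear real arithmetic in the inputs and the sample points.

**Lemma 4.** *If $\Pi(f)$ is satisfiable, then so is $\Pi^\ast_{\mathcal P}$.*

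*Proof.* Let $(\mathbf u,V,J)$ satisfy $\Pi(f)$. For $x\in J$, let $\tau(x)$ be the least $t\ge1$ with $V(F^t(x))<V(x)$, or $\infty$ if there is none. In each cell that meets $J$, sample a point of $J$ with least $\tau$. Sample the other cells arbitrarily, and put $G=r\circ F$.

Then $G(J)\subseteq J$. Also $V\circ G=V\circ F$, because rounding stays within a table cell. Hence $(\mathbf u,V,J)$ satisfies R1–R5 for $G$.

If $x\in J$, $\tau(x)<\infty$ and $V(G(x))=V(x)$, the choice of samples gives

$$\tau(G(x))\le\tau(F(x))=\tau(x)-1.$$

We have $\tau\ge1$ on $J$ and $\tau\le k$ on $J\setminus\mathit{Goal}$. So from a state of $J\setminus\mathit{Goal}$, the rank cannot stay constant for $k$ steps of $G$. This is R6. ∎

## V. SMT-based Synthesis Algorithm

The algorithm starts from an initial partition $\mathcal P$ and repeats three steps.

> 1. If $\Pi^s_{\mathcal P}$ is satisfiable, return a solution.
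> 2. If the *test problem* for $\mathcal P$ is unsatisfiable, return $\bot$.
> 3. Refine $\mathcal P$.

The *original algorithm* of [6] uses the test problem $\Pi^w_{\mathcal P}$. The *sampled algorithm* uses $\Pi^\ast_{\mathcal P}$. As in [6], we assume that the solver decides each query and that repeated refinement drives the resolution to zero. The refinement strategy is otherwise arbitrary.

### A. Soundness and Relative Completeness

An algorithm is *sound* if every triple it returns satisfies $\Pi(f)$, so that its control law solves the instance, and it returns $\bot$ only when $\Pi(f)$ is unsatisfiable. It is *relatively complete* if it terminates on every robust instance.

**Theorem 5.** *The sampled algorithm is sound and relatively complete. The original algorithm is sound and terminates on every robustly feasible instance.*

*Proof. Soundness.* Lemma 2 justifies any returned triple. It also justifies $\bot$ for the original algorithm, and Lemma 4 does so for the sampled one.

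*Termination.* Let $\epsilon$ be as in Definition 1. Unless it stops earlier, the loop reaches a partition of resolution at most $\epsilon$. If the instance is robustly feasible, both algorithms stop there by Lemma 3. If it is robustly infeasible, then $\Pi^\ast_{\mathcal P}$ is unsatisfiable, because every $r\circ f$ is an $\epsilon$-perturbation of $f$. So the sampled algorithm stops. ∎

Nothing in this proof uses the form of $f$. Piecewise linearity serves only to make the queries decidable.

### B. The Original Test on Nondegenerate Instances

This subsection is not needed for Theorem 5. It gives a condition under which the original test can be kept.

An *atom* is a cell of the common refinement of $\mathcal C$, $\mathcal I$, $\{\mathit{Init},\mathcal X\setminus\mathit{Init}\}$ and $\{\mathit{Goal},\mathcal X\setminus\mathit{Goal}\}$. Balls, interiors and boundaries are taken in $\mathbb R^n$.

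**Definition 6.** An instance is *nondegenerate* if every $A_l$ is invertible, every atom has nowhere dense boundary, and every atom inside $\mathit{Init}$ lies in the closure of its interior.

The condition on boundaries always holds for polyhedral data.

**Theorem 7.** *The original algorithm terminates on every robust nondegenerate instance.*

*Proof.* Suppose that it runs forever. By Theorem 5, the instance is robustly infeasible, with some margin $\epsilon$. We construct an $\epsilon$-perturbation whose basic problem is satisfiable.

*A limiting controller.* Let $(\mathbf u_j,V_j,J_j)$ satisfy the weakened problem in round $j$, and let $T_j$ be the corresponding under-approximation. Only the zero set of $V_j$ and the order of its values matter, so we may assume $V_j\le|\mathcal C|$. Since $\mathcal U$ is compact, we may pass to a subsequence with $V_j=V$ and $\mathbf u_j\to\mathbf u$. Let $F$ be the closed-loop map of $\mathbf u$.

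Say that a sequence of sets $S_j$ *surrounds* $x$ if some fixed ball centered at $x$ lies in $S_j$ for all large $j$. We claim:

> $(\ast)$ If $x$ is interior to an atom and $S_j$ surrounds $x$, then $T_j(S_j)$ surrounds $F(x)$.

On a small ball about $x$, the closed-loop map of $\mathbf u_j$ is $y\mapsto A_ly+b_j$, with $A_l$ invertible and $A_lx+b_j\to F(x)$. For large $j$, the image of that ball therefore contains a ball of fixed radius $2\rho$ about $F(x)$. Once the resolution is below $\rho$, every cell that meets the concentric ball of radius $\rho$ lies in the image. This proves $(\ast)$.

*The rules on generic trajectories.* Let $Z$ be the set of states whose $F$-trajectory, including time $0$, meets no boundary of an atom. Each $F^t$ is pieced together from finitely many invertible affine maps, so $\mathcal X\setminus Z$ lies in a countable union of nowhere dense sets. By Baire's theorem such a union contains no ball. Hence $Z$ is dense in the interior of every atom.

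Let $K\subseteq Z$ be the set of states reachable under $F$ from $\mathit{Init}\cap Z$. By R1, R2 and $(\ast)$, the sequence $J_j$ surrounds every $x\in K$. In particular, $K\subseteq\mathit{Safe}$.

Given $x\in K$, choose a ball $C$ about $x$ that lies in its atom and in $J_j$ for all large $j$. Applying $(\ast)$ repeatedly gives $F(x)\in T_j(C)$ and $F^k(x)\in T_j^k(C)$ for large $j$. The weakened rules then yield $V(F(x))\le V(x)$, and $V(F^k(x))<V(x)$ if $x\notin\mathit{Goal}$. Thus $(\mathbf u,V,K)$ satisfies R2–R6 for $F$.

*The remaining initial states.* For each $x\in\mathit{Init}\setminus K$, choose $x'\in Z$ in the same atom with $|F(x')-F(x)|\le\epsilon$. This is possible because $Z$ is dense in that atom and $F$ is affine on it. Note that $x'\in K$. Put $G(x)=F(x')$ for these $x$, and $G=F$ elsewhere, so that $|G-F|\le\epsilon$.

Then $G^t(x)=F^t(x')$ for all $t\ge1$. The states $x$ and $x'$ have the same rank and agree on membership in $\mathit{Goal}$, and $\mathit{Init}\subseteq J_j\subseteq\mathit{Safe}$. So $(\mathbf u,V,K\cup\mathit{Init})$ satisfies R1–R6 for $G$, contradicting robust infeasibility. ∎

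## VI. A Counterexample

Let $\mathcal X=[0,5]$ and $\mathcal U=[2,3]$, with a single location and with table cells $[0,1]$, $(1,4)$ and $[4,5]$. Let $\mathit{Goal}=[4,5]$ and $\mathit{Safe}=[0,1]\cup[4,5]$, and fix any $k\ge1$. Consider two instances:

1. $f(x,v)=v$ and $\mathit{Init}=[0,1]$;
2. $f(x,v)=x/5+v$ and $\mathit{Init}=\{0\}$.

**Proposition 8.** *Both instances are robustly infeasible, and the original algorithm runs forever on them under every refinement strategy.*

*Proof.* In both instances $f(x,v)=v$ for $x\in\mathit{Init}$. Every $\frac12$-perturbation therefore sends $\mathit{Init}$ into the unsafe interval $[\frac32,\frac72]$, so R1–R3 cannot hold. This gives robust infeasibility. Since $\overline F(S)\supseteq F(S)$, rules R1–R3 also fail in every $\Pi^s_{\mathcal P}$.

Given a finite partition $\mathcal P$, choose $v\in[2,3]$ such that $\{v\}$ is not a cell. Take $\mathbf u\equiv v$ and $J=\mathit{Init}$, and let $V$ be $0$ on $\mathit{Goal}$ and $1$ elsewhere. Rules R1, R3 and R4 hold. For every $S\subseteq\mathit{Init}$ we have $F(S)\subseteq\{v\}$, so $\underline F(S)=\emptyset$. Thus R2, R5 and R6 hold vacuously, and $\Pi^w_{\mathcal P}$ is satisfiable. Neither stopping condition is ever met. ∎

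This argument does not depend on the range of $C$ in the rules, and it remains valid if only linear perturbations are allowed. It refutes Lemma 6 and the completeness part of Theorem 7 in [6]. The step that fails there is Proposition 4(iii), according to which the under-approximation approaches the over-approximation. Here the under-approximation is empty.

The first instance violates only the invertibility condition of Definition 6, and the second violates only its condition on $\mathit{Init}$. So neither condition can simply be dropped.

## VII. Conclusion

The algorithm of [6] is sound and finds a controller on every robustly feasible instance. It detects robust infeasibility on nondegenerate instances, but not in general. With the sampled test it terminates on all robust instances, and the proof reduces to cutting a path at its first repetition and choosing, in each cell, a state whose rank drops soonest. The new test adds $n$ real unknowns per cell. We have not measured its cost in practice.
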